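# Local conditions for global convergence of the proximal point method for pseudomonotone, undermonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem and Sosa proved weak convergence of the proximal point method for solvable, pseudomonotone and undermonotone equilibrium problems in Hilbert spaces, provided that the bifunction is weakly upper semicontinuous in its first argument. We keep their method and their other assumptions, characterize weak and strong convergence, and replace the semicontinuity hypothesis by a strictly weaker one. The new hypothesis follows from conditions imposed only on an arbitrarily small ball around one solution, such as a pointwise second order condition, and it yields convergence from every starting point. For problems that are differentiable at an interior solution, we prove weak convergence under a rank condition on the derivative, and strong convergence if the derivative has no imaginary essential spectrum. If this derivative is invertible, then either the iterates or their length-weighted averages converge strongly to a solution, even though the iterates and their Cesàro means can both fail to converge weakly.

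**Keywords:** Equilibrium problems, proximal point method, pseudomonotonicity, weak convergence, ergodic convergence.

**Mathematics Subject Classification (2020):** 90C33, 47J25, 65K15.

## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f:K\times K\to\mathbb R$ has the following properties.

**P1:** $f$ vanishes on the diagonal.

**P2:** Each function $f(\cdot,y)$ is upper semicontinuous for the norm topology.

**P3:** Each function $f(x,\cdot)$ is convex and lower semicontinuous.

A solution of the equilibrium problem $\mathrm{EP}(f,K)$ is a point $p\in K$ with $f(p,y)\ge0$ for every $y\in K$. We write $S$ for the solution set. The choice $f(x,y)=\langle T(x),y-x\rangle$, with $T$ continuous, gives the variational inequality problem.

Iusem and Sosa [10] extended Rockafellar's proximal point method [14] to bifunctions that are pseudomonotone and undermonotone (see Section 2). When $S\ne\emptyset$, their Theorem 1 shows that the iterates are bounded and solve the problem asymptotically. Weak convergence is obtained under the further hypothesis that every $f(\cdot,y)$ is *weakly* upper semicontinuous on $K$. As they observe, this is a severe restriction, and their Theorem 2 avoids it for monotone bifunctions. For the monotone case see also [7].

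Global hypotheses of this kind have persisted. Khatibzadeh and Mohebbi [11] carried the theorem over to Hadamard spaces, using the corresponding form of weak semicontinuity, and obtained strong convergence under additional assumptions. For the related extragradient methods one assumes sequential weak continuity of $T$ [16], or sequential weak lower semicontinuity of $\|T(\cdot)\|$ [15]. The recent papers [1, 5] need less than pseudomonotonicity, but they use global assumptions such as demiclosedness at zero, compactness, condition (M), or strong monotonicity relative to a solution. Joint weak continuity can also be avoided by using different algorithms with additional projection steps, as in [8].

We leave the method of [10] unchanged and show that information near *one* solution $p$ can guarantee its global convergence. This is so although the iterates need never come close to $p$ in norm. All results below assume P1–P3, pseudomonotonicity, undermonotonicity and $S\neq\emptyset$.

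* Theorem 1 characterizes weak and strong convergence, and gives weak convergence under a condition P6. This condition is implied by the hypotheses of each of the two convergence theorems in [10]. It also holds if a local version of Bruck's demipositivity [6] is satisfied at $p$. Another sufficient condition is that, on a small ball around $p$, $f(p,\cdot)$ be strictly convex and $f(a,\cdot)\to f(p,\cdot)$ uniformly as $a\to p$ in norm.
* Theorem 2 assumes that a selection of the diagonal subdifferential of $f$ has a derivative $B$ at $p$. Positivity of $\langle Bd,d\rangle$ on nonzero critical directions then gives weak convergence. No uniform lower bound and no weak continuity are needed.
* Theorem 3 assumes in addition that $p$ is interior to $K$, and allows $\langle Bd,d\rangle$ to vanish on large subspaces. It gives a rank condition for weak convergence and a spectral condition for strong convergence. It also contains an ergodic theorem for injective $B$, in which the iterates are weighted by the step lengths.

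Some replacement for weak upper semicontinuity is indispensable: in Example 1, no weak cluster point of the iterates is a solution.

## 2 Preliminary results

We label the monotonicity properties as in [10].

**P4** (monotonicity): $f(x,y)+f(y,x)\le0$ on $K\times K$.

**P4\*** (pseudomonotonicity): for $x,y\in K$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

**P4•** (undermonotonicity): for some $\theta\ge0$, $f(x,y)+f(y,x)\le\theta\|x-y\|^2$ on $K\times K$.

Our *standing assumptions*, in force in every statement below, are P1–P3, P4\*, P4• and $S\ne\emptyset$. By P4\*,
$$f(x,p)\le0\qquad(x\in K,\ p\in S).\tag{1}$$

**Proposition 1.** *For $\gamma>\theta$ and $z\in H$ there is exactly one $y\in K$ such that*
$$f(y,u)\ge\gamma\langle z-y,u-y\rangle\qquad\text{for all }u\in K.\tag{2}$$
*It satisfies $\|y-p\|^2+\|z-y\|^2\le\|z-p\|^2$ for all $p\in S$.*

*Proof.* See [10, Propositions 3 and 4], and also [11, Corollary 3.3]. The relative interior point used in [10] serves only to produce a continuous affine minorant of $f(u,\cdot)$, and such a minorant always exists by P3. ∎

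The next proposition adapts the Baire category proof of local boundedness of monotone operators [4]. It does not require $K$ to have interior points.

**Proposition 2.** *Let $C\subset K$ be nonempty, bounded, closed and convex. There are $\bar q\in C$, $r\in(0,1)$ and $M\ge0$ such that, with $Q=(1-r)\bar q+rC$,*
$$f(u,q)\le M\qquad(u\in C,\ q\in Q).$$

*Proof.* For $m\in\mathbb N$, the set $C_m=\{q\in C:f(u,q)\le m\text{ for all }u\in C\}$ is closed by P3. For fixed $q\in C$, the function $f(q,\cdot)$ is bounded below on $C$, and
$$f(u,q)\le\theta\|u-q\|^2-f(q,u).$$
Hence the sets $C_m$ cover $C$. By Baire's theorem, some $C_M$ is a neighborhood in $C$ of a point $\bar q$. Since $C$ is bounded, $Q\subset C_M$ for small $r>0$. ∎

Following [10], a sequence $\{z^n\}\subset K$ is *asymptotically solving* if $\liminf_n f(z^n,y)\ge0$ for each $y\in K$. This property concerns $f$ at the points $z^n$. The following one concerns $f$ along segments joining $z^n$ to points near a fixed point.

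**Definition 1.** A bounded sequence $\{z^n\}\subset K$ is *flat at* $y\in K$ if there is $\{a^n\}\subset K$, converging strongly to $y$, such that for every $s\in[0,1)$ the points $u^n=(1-s)a^n+sz^n$ satisfy
$$f(u^n,z^n)\le0\ \text{ for all }n,\qquad\liminf_{n\to\infty}f(u^n,y)\ge0.\tag{3}$$

Both properties pass to subsequences. Our substitute for weak upper semicontinuity is the following condition at a point $p\in S$.

**P6:** If $\{z^n\}$ is asymptotically solving, flat at $p$ and weakly convergent to $z$, then $p+s(z-p)\in S$ for some $s\in(0,1]$.

For $\rho>0$, put $K_\rho=\{x\in K:\|x-p\|\le\rho\}$.

**Proposition 3.** *Let $p\in S$ and $\rho>0$. Each of the following implies P6 at $p$.*

a) *Every $f(\cdot,y)$ is weakly upper semicontinuous.*

b) *$f$ is monotone.*

c) *If $\{u^n\}\subset K_\rho$, $u^n\rightharpoonup u$ and $f(u^n,p)\to0$, then $u\in S$.*

d) *$f(a,\cdot)\to f(p,\cdot)$ uniformly on $K_\rho$ as $a\to p$ in norm, and all zeros of $f(p,\cdot)$ in $K_\rho$ are solutions. The second requirement holds if $f(p,\cdot)$ is strictly convex on $K_\rho$.*

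*Proof.* Take $\{z^n\}$ and $z$ as in P6. In case (a), $z\in S$ directly.

In case (b), P3 and P4 give $f(y,z)\le\liminf_n f(y,z^n)\le0$ for all $y\in K$. For $y_t=z+t(y-z)$ and $0<t<1$, we obtain
$$0\le tf(y_t,y)+(1-t)f(y_t,z)\le tf(y_t,y).$$
Dividing by $t$ and letting $t\downarrow0$, we get $f(z,y)\ge0$ from P2. Thus $z\in S$.

For (c) and (d), take $a^n,u^n$ from Definition 1, with $s>0$ so small that $u^n\in K_\rho$ for large $n$. Then $u^n\rightharpoonup u:=p+s(z-p)\in K_\rho$. By (1) and (3), $f(u^n,p)\to0$, which settles (c).

For (d), the case $s=0$ of (3) gives $f(a^n,z^n)\le0$. By P1 and P3, $f(a^n,u^n)\le0$. Hence $\limsup_n f(p,u^n)\le0$, and weak lower semicontinuity gives $0\le f(p,u)\le0$. Thus $u\in S$. Finally, if $f(p,\cdot)$ is strictly convex on $K_\rho$, it attains its minimum value $0$ there only at $p$. ∎

Conditions (c) and (d) involve only the restriction of $f$ to $K_\rho\times K_\rho$, and $\rho$ is arbitrary. Condition (c) is a local form of the demipositivity that Bruck [6] introduced for monotone operators.

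## 3 Convergence of the proximal point method

The method of [10], called PPEP, is as follows. Choose $x^0\in K$ and a bounded sequence $\{\gamma_k\}\subset(\theta,\infty)$. Given $x^k$, let $x^{k+1}\in K$ be the point, provided by Proposition 1, for which
$$f(x^{k+1},y)\ge\gamma_k\langle x^k-x^{k+1},y-x^{k+1}\rangle\qquad(y\in K).\tag{4}$$

By Proposition 1 and [10, Theorem 1(i), (ii)], the standing assumptions imply that:

* $\|x^k-p\|$ is nonincreasing for every $p\in S$;
* $\|x^{k+1}-x^k\|\to0$;
* $\{x^k\}$ is asymptotically solving.

By P2, a strong cluster point is therefore a solution, and then it is the strong limit of the whole sequence.

Fix $p\in S$, and put
$$R=\|x^0-p\|,\qquad C=\{x\in K:\|x-p\|\le R\}.$$
Then $\{x^k\}\subset C$. Let $\bar q,r,M,Q$ be given by Proposition 2. For $k\ge1$, define
$$E_k=\{y\in H:\langle x^{k-1}-x^k,y-x^k\rangle\le0\}.$$
Expanding the square, and using (4) and P4\*, we obtain
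$$y\in E_k\ \Longrightarrow\ \|x^k-y\|\le\|x^{k-1}-y\|,\tag{5}$$
$$y\in K\setminus E_k\ \Longrightarrow\ f(x^k,y)>0\ \text{ and }\ f(y,x^k)\le0.\tag{6}$$
By (1) and (6), $S\subset E_k$.

For $y\in C$ and $\eta\in(0,1)$, call the index $k$ *$(y,\eta)$-regular* if $(1-\eta)y+\eta Q\subset E_k$. It is classical that Fejér monotonicity with respect to a ball forces strong convergence [3, Chapter 5]. In the next proposition a homothetic copy of $C$ takes the place of the ball.

**Proposition 4.** *Let $y\in C$.*

i) *Let $J$ be a set of positive indices such that $\{x^k\}_{k\in J}$ has no subsequence flat at $y$. Then, for some $\eta\in(0,1)$, all but finitely many $k\in J$ are $(y,\eta)$-regular.*

ii) *If $i\le j$ and all $k$ with $i<k\le j$ are $(y,\eta)$-regular, then*
$$\eta r\|x^j-x^i\|^2\le V(x^i)-V(x^j),\tag{7}$$
*where $V(x)=(1-\eta)\|x-y\|^2+\eta(1-r)\|x-\bar q\|^2$.*

iii) *If $\{x^k\}$ has no subsequence flat at $y$, then it converges strongly to a solution.*

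*Proof.* i) Suppose not. Then there are $\eta_n\downarrow0$, strictly increasing indices $k_n\in J$, and $q^n\in Q$ such that
$$a^n:=(1-\eta_n)y+\eta_nq^n\notin E_{k_n}.$$
Clearly $a^n\to y$. Put $z^n=x^{k_n}$, fix $s\in[0,1)$, and let $u^n=(1-s)a^n+sz^n\in C$.

Since $u^n-z^n=(1-s)(a^n-z^n)$, we have $u^n\notin E_{k_n}$. So $f(u^n,z^n)\le0$ by (6). Convexity and Proposition 2 now give
$$0=f(u^n,u^n)\le(1-s)\big[(1-\eta_n)f(u^n,y)+\eta_nM\big].$$
Hence $\liminf_n f(u^n,y)\ge0$. Thus $\{z^n\}$ is flat at $y$, a contradiction.

ii) The point $a=(1-\eta)y+\eta(1-r)\bar q+\eta r x^i$ lies in $E_k$ for $i<k\le j$. By (5), $\|x^j-a\|^2\le\|x^i-a\|^2$. As a function of $x$, $\|x-a\|^2$ differs by a constant from $V(x)+\eta r\|x-x^i\|^2$. This gives (7).

iii) By (i) and (ii), inequality (7) holds, with a fixed $\eta$, for all large $i$ and all $j\ge i$. So $V(x^k)$ is nonnegative and eventually nonincreasing, and $\{x^k\}$ is a Cauchy sequence. Its limit is a solution, as noted above. ∎

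**Proposition 5.** *If $\{x^k\}$ converges weakly, then its limit belongs to $S$.*

*Proof.* Let $z\in C$ be the limit. Fix $\gamma>\theta$ and take $y$ as in (2). By Proposition 1, $y\in C$. If $y=z$, then (2) says that $z\in S$.

Let $y\ne z$, and suppose that a subsequence $\{z^n\}$ is flat at $y$. With $u^n$ as in Definition 1, P4• and (2) give
$$f(u^n,y)\le\theta\|u^n-y\|^2-\gamma\langle z-y,u^n-y\rangle.$$
Consequently,
$$\limsup_n f(u^n,y)\le4\theta R^2s^2-\gamma s\|z-y\|^2.$$
The right-hand side is negative for small $s>0$, contrary to (3). Thus no subsequence is flat at $y$, and Proposition 4(iii) completes the proof. ∎

We can now prove the main result.

**Theorem 1.** *Assume P1–P3, P4\* and P4•. Let $p\in S$, and let $\{x^k\}$ be generated by PPEP from any $x^0\in K$.*

i) *$\{x^k\}$ converges weakly to a solution if and only if at most one point is the weak limit of a subsequence of $\{x^k\}$ that is flat at $p$.*

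ii) *$\{x^k\}$ converges strongly to a solution if and only if every subsequence that is flat at $p$ has a strong cluster point.*

iii) *If P6 holds at $p$, then $\{x^k\}$ converges weakly to a solution.*

*Proof.* Necessity is obvious in (i) and (ii). If no subsequence is flat at $p$, Proposition 4(iii) gives strong convergence to a solution. We may therefore assume that such a subsequence exists.

i) Let $z$ be the unique weak limit of subsequences flat at $p$, and define
$$\ell(x)=\langle x-z,\bar q-p\rangle.$$

Let $D$ be a weakly closed set with $z\notin D$. The iterates lying in $D$ have no subsequence flat at $p$, since the weak cluster points of such a subsequence would lie in $D$. By Proposition 4(i), there is $\eta$ such that every large $k$ with $x^k\in D$ is $(p,\eta)$-regular.

For $y=p$, the function in (7) is
$$V(x)=(1-\eta r)\|x-p\|^2-2\eta(1-r)\ell(x)+\text{const}.$$
Since $\|x^k-p\|$ converges, (7) has the following consequence. Whenever $i_n\to\infty$, $j_n\ge i_n$, and $x^k\in D$ for $i_n<k\le j_n$, we have
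$$r\|x^{j_n}-x^{i_n}\|^2\le2(1-r)\big[\ell(x^{j_n})-\ell(x^{i_n})\big]+o(1).\tag{8}$$
We apply (8) twice.

First we show that $\ell(x^k)$ converges. Otherwise, choose $\alpha,\beta$ with
$$\liminf_k\ell(x^k)<\alpha<\beta<\limsup_k\ell(x^k),\qquad0\notin[\alpha,\beta].$$
The set $D=\{x:\alpha\le\ell(x)\le\beta\}$ is weakly closed and does not contain $z$. The sequence crosses it downwards infinitely often. That is, there are $i_n\to\infty$ and $j_n\ge i_n$ with
$$\ell(x^{i_n})>\beta,\qquad\ell(x^{j_n+1})<\alpha,\qquad x^k\in D\quad(i_n<k\le j_n).$$
Because $x^{k+1}-x^k\to0$, the upper limit of the right-hand side of (8) is at most $2(1-r)(\alpha-\beta)<0$. This is impossible.

Next suppose that $\{x^k\}$ does not converge weakly to $z$. Then there are a unit vector $v$, a number $\varepsilon>0$ and indices $i_n\to\infty$ with $\langle v,x^{i_n}-z\rangle\ge2\varepsilon$. Take
$$D=\{x:\langle v,x-z\rangle\ge\varepsilon\}.$$
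As $z$ is a weak cluster point, there is a first index $j_n+1>i_n$ with $x^{j_n+1}\notin D$. It follows that $\|x^{j_n}-x^{i_n}\|\ge\varepsilon-o(1)$. But the right-hand side of (8) tends to zero, because $\ell(x^k)$ converges. This contradiction proves that $x^k\rightharpoonup z$. By Proposition 5, $z\in S$.

ii) A flat subsequence provides a strong cluster point of $\{x^k\}$. This point is a solution and is the strong limit of $\{x^k\}$.

iii) Let $z$ and $z'$ be weak limits of subsequences flat at $p$. These subsequences are asymptotically solving, so $p+s(z-p)\in S$ for some $s>0$. We finish with Opial's argument [13]. The difference
$$\|x^k-p-s(z-p)\|^2-\|x^k-p\|^2$$
converges, and hence so does $\langle x^k,z-p\rangle$. Therefore $\langle z-z',z-p\rangle=0$. In the same way, $\langle z-z',z'-p\rangle=0$. Subtracting gives $z=z'$, and (i) applies. ∎

By Proposition 3(a) and (b), Theorem 1 contains both Theorem 1(iii) and Theorem 2 of [10]. It also has the following consequence, with purely local additional hypotheses.

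**Corollary 1.** *Under the standing assumptions, fix $p\in S$ and $\rho>0$.*

i) *If condition (c) or (d) of Proposition 3 holds, then every PPEP sequence converges weakly to a solution.*

ii) *If each sequence $\{u^n\}\subset K_\rho$ with $f(u^n,p)\to0$ has a strong cluster point, then every PPEP sequence converges strongly to a solution.*

*Proof.* Item (i) follows from Proposition 3 and Theorem 1(iii). For (ii), let $\{z^n\}$ be flat at $p$. For small $s>0$, the points $u^n$ of Definition 1 eventually lie in $K_\rho$, and $f(u^n,p)\to0$. Hence $z^n=(u^n-(1-s)a^n)/s$ has a strong cluster point. Apply Theorem 1(ii). ∎

The next example shows that P6 cannot be omitted. It also shows that the hypotheses of [10] do not suffice if they are imposed only near a solution.

**Example 1.** Let $\mu$ be the average of Lebesgue measure on $[1,2]$ and the Dirac measure at $1$. Take $K=H=L^2(\mu;\mathbb C)$, regarded as a real Hilbert space, and $(Ax)(\omega)=i\omega x(\omega)$. Then $A^*=-A$ and $\|x\|\le\|Ax\|\le2\|x\|$. Define
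$$\lambda_k=\frac{64}{k+2^{15}}\quad(k\ge0),\qquad x^0\equiv1,\qquad x^k=(I+\lambda_kA)^{-1}x^{k-1}\quad(k\ge1).$$

We have $\|x^{k-1}\|^2-\|x^k\|^2=\lambda_k^2\|Ax^k\|^2$ and $\sum_{k\ge1}\lambda_k^2\le1/8$. Hence $1/2\le\|x^k\|^2\le1$. Moreover,
$$\lambda_{k-1}-\lambda_k=\frac{\lambda_{k-1}\lambda_k}{64}\le\frac{\lambda_k^2}{32}\le\frac{\|x^{k-1}\|^2-\|x^k\|^2}{16}.$$
Summation gives
$$|\lambda_j-\lambda_k|\le\tfrac18\|x^j-x^k\|.\tag{9}$$

Put $\tau_k=\lambda_1+\dots+\lambda_k$. Since $\sum\lambda_k^2<\infty$, the functions $e^{i\tau_k\omega}x^k(\omega)$ converge uniformly on $[1,2]$ to a continuous function without zeros. By the Riemann–Lebesgue lemma, the restrictions of $x^k$ to $(1,2]$ tend weakly to zero, while their norms stay away from zero. Thus $\{x^k\}$ has no strong cluster point. At the atom,
$$x^k(1)=a\,k^{-64i}+o(1)\quad\text{for some }a\ne0.\tag{10}$$

Using the usual Lipschitz extension formula, set
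$$\varphi(x)=\min\Big\{\lambda_0,\ \inf_{k\ge1}\big(\lambda_k+\tfrac18\|x-x^k\|\big)\Big\}.$$
This function is $\frac18$-Lipschitz, and it is positive because $\{x^k\}$ has no strong cluster point. By (9), $\varphi(x^k)=\lambda_k$. Also, $\varphi(x)=\lambda_0$ if $\|x\|\le1/2$ or $\|x\|\ge2$.

Let $f(x,y)=\varphi(x)\langle Ax,y-x\rangle=\varphi(x)\langle Ax,y\rangle$. Then P1–P3 and P4\* hold, and $S=\{0\}$. If $\varphi(x)\ne\varphi(y)$, one of the two points, say $x$, has norm less than $2$. Therefore
$$f(x,y)+f(y,x)=(\varphi(x)-\varphi(y))\langle Ax,y-x\rangle\le\tfrac12\|x-y\|^2,$$
which is P4• with $\theta=1/2$. Since $x^{k-1}-x^k=\varphi(x^k)Ax^k$, the sequence $\{x^k\}$ is generated by PPEP with $\gamma_k=1$.

By (10), $\{x^k\}$ does not converge weakly, and none of its weak cluster points is a solution. Its Cesàro means do not converge weakly either, because their values at the atom are $a\,k^{-64i}/(1-64i)+o(1)$. Yet on the ball of radius $1/2$ around the solution, $f$ is bilinear, monotone and weakly continuous in each argument.

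## 4 A linearization of the equilibrium problem

In this section we fix $p\in S$ and assume differentiability at this one point, in the following sense.

**P7:** There are $\rho>0$, a map $T:K_\rho\to H$ and a bounded linear operator $B:H\to H$ such that
$$f(x,y)\ge\langle T(x),y-x\rangle\qquad(x\in K_\rho,\ y\in K),$$
$$T(x)=T(p)+B(x-p)+o(\|x-p\|)\qquad\text{as }x\to p\text{ in }K.$$

Thus $T(x)$ is a subgradient of $f(x,\cdot)$ at $x$, and $T$ is a local selection of the operator $T^f$ of [10, Section 4]. By convexity it is enough to check the inequality for $y$ near $x$, so P7 is a local condition. For a variational inequality, it holds whenever the operator is Fréchet differentiable at $p$.

Write $G=B+B^*$. For $d\in K-p$ and small $s>0$, (1) and P7 give $\langle T(p+sd),d\rangle\ge0$. Letting $s\downarrow0$, we find that
$$\langle T(p),d\rangle\ge0,\qquad\text{and}\qquad\langle Bd,d\rangle\ge0\ \text{ if }\ \langle T(p),d\rangle=0.\tag{11}$$
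We call $d\in K-p$ *critical* if $\langle T(p),d\rangle=0$.

**Proposition 6.** *Assume P7. If $\{p+d^n\}$ is flat at $p$ and $d^n\rightharpoonup d$, then $d$ is critical and $\lim_n\langle Bd^n,d^n\rangle=\langle Bd,d\rangle=0$.*

*Proof.* Let $\kappa$ be any cluster value of $\langle Bd^n,d^n\rangle$, and pass to a subsequence along which it is the limit. Take $a^n,u^n$ from Definition 1, with $s>0$ small.

By (3) and P7, $\langle T(u^n),p+d^n-a^n\rangle\le0$ for large $n$. Since $a^n\to p$ and $u^n-p-sd^n\to0$, it follows that
$$\langle T(p),d\rangle+s\kappa\le o(s)\qquad(s\downarrow0).$$
Together with (11), this shows that $d$ is critical and $\kappa\le0\le\langle Bd,d\rangle$.

Suppose that $\delta:=\langle Bd,d\rangle-\kappa>0$. Uniformly in $m$ and $n$,
$$f(p+sd^m,p+sd^n)\ge s\langle T(p),d^n-d^m\rangle+s^2\langle Bd^m,d^n-d^m\rangle-o(s^2).$$
Let $n\to\infty$ and then $m\to\infty$. The sum of the first two terms on the right tends to $s^2\delta$. The expression with $m$ and $n$ interchanged has the same iterated limit.

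Hence, for a small fixed $s$ and suitable $m,n$, both $f(p+sd^m,p+sd^n)$ and $f(p+sd^n,p+sd^m)$ are positive. This contradicts P4\*. So $\delta=0$, and $\kappa=\langle Bd,d\rangle=0$. ∎

**Theorem 2.** *Assume P1–P3, P4\*, P4•, and P7 at $p\in S$.*

i) *If $\langle Bd,d\rangle>0$ for every critical $d\ne0$, then P6 holds at $p$, and every PPEP sequence converges weakly to a solution.*

ii) *If $G=G_0+G_1$, where $G_1$ is a compact linear operator and $\langle G_0h,h\rangle\ge\alpha\|h\|^2$ for some $\alpha>0$ and all $h$, then every PPEP sequence converges strongly to a solution.*

*Proof.* Let $\{p+d^n\}$ be flat at $p$, with $d^n\rightharpoonup d$. In case (i), Proposition 6 gives $d=0$. So P6 holds, and Theorem 1(iii) applies.

In case (ii), Proposition 6 gives $\langle G(d^n-d),d^n-d\rangle\to0$. As $G_1(d^n-d)\to0$, we get $d^n\to d$ strongly. Every flat sequence has a weakly convergent subsequence, so Theorem 1(ii) applies. ∎

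At an interior solution, the derivative also determines the asymptotic direction of the steps, even if the iterates stay far from $p$. Define
$$L_k=\sum_{j=1}^k\|x^j-x^{j-1}\|,\qquad\bar x^k=\frac1{L_k}\sum_{j=1}^k\|x^j-x^{j-1}\|\,x^j\quad(L_k>0).$$

**Proposition 7.** *Assume P7, $p\in\operatorname{int}K$ and $L_k\to\infty$. Then, in norm,*
$$GB^m(x^k-p)\to0\ \text{ for every integer }m\ge0,\qquad B(\bar x^k-p)\to0.$$

*Proof.* Translate so that $p=0$. By (11), $T(0)=0$ and $G$ is positive semidefinite. Put $\Lambda=R\|B\|$.

Let $X:[0,\infty)\to C$ be the polygonal curve through the iterates, parametrized by length, so that $X(L_k)=x^k$. For $L_{k-1}<t<L_k$, put
$$x(t)=x^k,\qquad\sigma(t)=-\langle X'(t),x^k\rangle.$$
Then $x(t)-X(t)\to0$ as $t\to\infty$. Since $0\in E_k$, we have $\sigma\ge0$, and
$$\int_0^\infty\sigma=\sum_{k\ge1}\langle x^{k-1}-x^k,x^k\rangle\le\frac12\sum_{k\ge1}\big(\|x^{k-1}\|^2-\|x^k\|^2\big)<\infty.$$

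Call a function $g$ *negligible* if $\int_t^{t+1}\|g\|\to0$ as $t\to\infty$. We will use the following form of Barbalat's lemma:

(∗) If $g$ is Lipschitz and $\int_t^{t+\tau}g\to0$ as $t\to\infty$ for every $\tau>0$, then $g(t)\to0$.

Indeed, $g(t)$ differs from its mean over $[t,t+\tau]$ by at most $\tau$ times the Lipschitz constant.

*Step 1: the direction of motion.* Fix $\varepsilon>0$. By P7 there is $\delta>0$ such that, for $\|h\|\le1$ and $x\in C$, we have $\delta h\in K_\rho$ and
$$f(\delta h,x)\ge\delta\big(\langle Bh,x\rangle-\varepsilon\big).$$
For $L_{k-1}<t<L_k$, write $e=X'(t)$ and $b=B^*x^k$. If $\|h\|\le1$ and $\langle b,h\rangle>\varepsilon$, then $f(\delta h,x^k)>0$. By (6), $\delta h\in E_k$, which means that
$$-\langle e,h\rangle\le\sigma(t)/\delta.$$

If $b\ne0$, choose $h=\frac12(b/\|b\|-e)$, and set $c=\frac12(1-\langle e,b\rangle/\|b\|)$. Then $\langle b,h\rangle=\|b\|c$ and $-\langle e,h\rangle=c$. Thus either $\|b\|c\le\varepsilon$ or $c\le\sigma(t)/\delta$. In both cases,
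$$\big\|\,\|b\|e-b\,\big\|^2=4\|b\|^2c\le4\Lambda\varepsilon+4\Lambda^2\sigma(t)/\delta.$$
The resulting bound is trivial when $b=0$. Since $\sigma$ is integrable and $\varepsilon$ is arbitrary, the Cauchy–Schwarz inequality shows that
$$\|B^*x(t)\|X'(t)-B^*x(t)\quad\text{is negligible.}\tag{12}$$

Take the inner product of (12) with $x(t)$. As $\sigma$ is integrable, $\langle Gx(t),x(t)\rangle$ is negligible, and hence so is the Lipschitz function $\langle GX,X\rangle$. By (∗) it tends to zero. The inequality $\|Gh\|^2\le\|G\|\langle Gh,h\rangle$ then gives $GX(t)\to0$.

Therefore $B^*x(t)+BX(t)\to0$. Set $\beta(t)=\|BX(t)\|$, a bounded Lipschitz function. Then (12) becomes
$$\beta X'+BX\quad\text{is negligible.}\tag{13}$$

*Step 2: powers of $B$.* We have shown that $Y:=GB^mX$ tends to zero for $m=0$. Suppose that this holds for some $m$. By (13), $\beta Y'+GB^{m+1}X$ is negligible. For every $\tau>0$,
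$$\int_t^{t+\tau}\beta Y'=\big[\beta Y\big]_t^{t+\tau}-\int_t^{t+\tau}\beta'Y\longrightarrow0.$$
By (∗), $GB^{m+1}X(t)\to0$. Induction proves the first assertion.

*Step 3: averages.* Almost everywhere, $(\beta^3)'=3\langle BX,B(\beta X')\rangle$. By (13), this differs by a negligible function from
$$-3\langle BX,B^2X\rangle=-\tfrac32\langle GBX,BX\rangle,$$
which tends to zero by Step 2. So $(\beta^3)'$ is negligible. For fixed $\tau$, the oscillation of $\beta^3$ on $[t,t+\tau]$ therefore tends to zero, and so does that of $\beta$.

Using (13) again, we obtain
$$\int_t^{t+\tau}BX=-\beta(t)\big(X(t+\tau)-X(t)\big)+o(1).$$
The norm of the right-hand side is at most $2\Lambda R+o(1)$. Dividing $[0,L]$ into intervals of length $\tau$ and one shorter interval gives
$$\limsup_{L\to\infty}\Big\|\frac1L\int_0^LBX\Big\|\le\frac{2\Lambda R}{\tau}.$$
As $\tau$ is arbitrary, this upper limit is zero. Since $\bar x^k=L_k^{-1}\int_0^{L_k}x(t)\,dt$ and $x(t)-X(t)\to0$, we conclude that $B\bar x^k\to0$. ∎

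**Theorem 3.** *Assume P1–P3, P4\*, P4•, and P7 at a point $p\in S\cap\operatorname{int}K$. Let $\{x^k\}$ be any PPEP sequence.*

i) *If $H_0:=\bigcap_{m\ge0}\ker(GB^m)$ equals $\{0\}$, then $\{x^k\}$ converges weakly to a solution.*

ii) *If $B-i\omega I$ is a Fredholm operator on the complexification of $H$ for every real $\omega$, then $\{x^k\}$ converges strongly to a solution.*

iii) *If $B$ is injective, then either $\{L_k\}$ is bounded and $\{x^k\}$ converges strongly to a solution, or $L_k\to\infty$ and $\bar x^k\rightharpoonup p$. In the second case, $\bar x^k\to p$ strongly if $B$ has a bounded inverse.*

*Proof.* If $\{L_k\}$ is bounded, then $\{x^k\}$ is a Cauchy sequence, its limit is a solution, and all three assertions hold. Assume therefore that $L_k\to\infty$. By Proposition 7, every weak cluster point of $\{x^k\}$ lies in $p+H_0$, which proves (i). Item (iii) follows from $B(\bar x^k-p)\to0$ and boundedness of $\{\bar x^k\}$.

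For (ii), suppose that $\{x^k\}$ has no strong cluster point. Consider the weakly null sequences $\{\zeta^n\}$ in the complexification of $H$ such that $GB^m\zeta^n\to0$ for every $m\ge0$. They form a closed subspace of the space of bounded sequences. Let $\mathcal Y$ be its quotient by the strongly null sequences. This is a complex Banach space with norm $\limsup_n\|\zeta^n\|$, on which $B$ acts termwise as a bounded operator.

Choose a subsequence $x^{k_n}\rightharpoonup w$. Since $w-p\in H_0$, Proposition 7 shows that $\{x^{k_n}-w\}$ defines an element of $\mathcal Y$. This element is nonzero, so $\mathcal Y\ne\{0\}$. Hence the operator induced by $B$ has an approximate eigenvalue $\lambda$, for instance any boundary point of its spectrum.

For $\zeta\in\mathcal Y$, we have $\operatorname{Re}\langle B\zeta^n,\zeta^n\rangle=\frac12\langle G\zeta^n,\zeta^n\rangle\to0$. Thus
$$|\operatorname{Re}\lambda|\,\|\zeta\|_{\mathcal Y}\le\|(B-\lambda I)\zeta\|_{\mathcal Y},$$
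and so $\operatorname{Re}\lambda=0$. By the Fredholm hypothesis, there are $c>0$ and a finite rank projection $P$ with
$$c\|h\|\le\|(B-\lambda I)h\|+\|Ph\|\qquad\text{for all }h.$$
As $P\zeta^n\to0$ for weakly null sequences, $B-\lambda I$ is bounded below on $\mathcal Y$. This contradicts the choice of $\lambda$. Hence $\{x^k\}$ has a strong cluster point, and (ii) follows. ∎

Item (i) is a nonlinear counterpart of Foguel's theorem on weak stability of completely nonunitary contractions [9]. It covers, for instance, derivatives of saddle point form
$$B=\begin{pmatrix}D&F^*\\-F&0\end{pmatrix},$$
where $D$ is self-adjoint, positive semidefinite and injective, and $F^*$ is injective. Here $\ker G\cap\ker(GB)=\{0\}$, although $\langle Bd,d\rangle$ vanishes on the whole second factor.

Item (iii) is related to the ergodic theorems of Baillon [2] and Lions [12]. For monotone operators, Lions weights the iterates by the numbers $1/\gamma_k$. Those weights fail in Example 1. In that example, however, $B=\lambda_0A$ is invertible, so the length-weighted averages converge strongly to the solution.

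We finish by checking that P6 is strictly weaker than the earlier hypotheses.

**Example 2.** Take $H,A,\varphi$ from Example 1, and denote the sequence constructed there by $\{z^k\}$. Let $D$ be compact, self-adjoint, positive semidefinite and injective. Consider the variational inequality on $K=H$ with
$$T(x)=\varphi(x)(A+D)x.$$
This operator is Lipschitz and is a positive pointwise multiple of a monotone operator. The standing assumptions hold, and $S=\{0\}$.

We have $T(z^k)\to0$, but no weak cluster point of $\{z^k\}$ is a zero of $T$. So $T$ is not demiclosed at zero, and $\|T(\cdot)\|$ is not sequentially weakly lower semicontinuous. For the same reason, the bifunction is neither monotone nor weakly upper semicontinuous in its first argument. Since $D$ is compact, no estimate $\langle T(x),x\rangle\ge\alpha\|x\|^2$ with $\alpha>0$ holds, even near $0$.

Nevertheless, P7 holds at $0$ with $B=\lambda_0(A+D)$, and $\langle Bd,d\rangle>0$ for $d\ne0$. By Theorem 2(i), P6 holds and every PPEP sequence converges weakly to $0$. The same theorem applies to every pseudomonotone Lipschitz operator with this value and derivative at $0$, whatever its behavior elsewhere.
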